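# Federated Policy Gradient with Heterogeneous Discount Factors: Round Complexity and CLS-Completeness for Tabular Policies

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the federated reinforcement learning (FRL) model of Zhu and Gong, each agent has its own dynamics, rewards, discount factor and local iteration number, and the optimization error decays as $1/T$ in the number of rounds. We determine how far this rate can be improved for tabular policies with a uniform initial distribution. Suppose that the environments differ by at most $\delta$, and that the effective horizon, occupancy ratios and number of actions are bounded. After a logarithmic burn-in, projected policy gradient with sufficiently accurate gradients attains a squared stationarity residual of $O(\delta^4/T)$. We prove a matching $\Omega(\delta^4/T)$ bound, on sufficiently large state spaces, for all randomized methods that access the environments through policy evaluations with any fixed positive error tolerance. It holds for arbitrary local iteration numbers and for two agents that differ only in their discount factors. When the model is given explicitly, finding a stationary point to exponentially small accuracy is CLS-complete for any two fixed, distinct, rational discount factors.**

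## I. Introduction

In FRL, several agents train one policy for their different environments. Zhu and Gong [1] proposed two policy gradient methods for this problem, FedHPG and FedHPGVR, which accommodate unequal computation across agents. Their bounds on the squared gradient norm contain a term of order $1/T$, where $T$ is the number of communication rounds.

There are two reasons to hope for a faster rate. First, their theorems assume a uniform initial distribution, under which tabular policy gradient with large steps converges linearly for a single agent [2], [3]. Second, local iterations help in their experiments, although their error bound is smallest with one iteration per round [1, Remark 2].

Their model also gives every agent its own discount factor. We show that this feature alone limits both possible improvements. Our contributions are the following.

- **Upper bound.** For tabular environments at distance at most $\delta$, with bounded effective horizon, occupancy ratios and number of actions, $O(\delta^4/\epsilon+\log(1/\epsilon))$ rounds of accurate policy evaluation give squared residual $\epsilon$. One local iteration per round suffices.
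- **Lower bound.** Every method based on approximate policy evaluation needs $\Omega(\delta^4/\epsilon)$ rounds in the worst case, whatever its local iteration numbers and message lengths. The two agents in the hard instance have the same transitions and rewards.
- **Computational hardness.** For two such agents with a known model and $\epsilon$ given in binary, the problem is CLS-complete. With equal discount factors it is solvable in polynomial time.

Section II discusses earlier work, and Section III gives the model. Sections IV–VI state the results. All proofs are in the appendices.

## II. Related Work

**Federated Policy Gradient.** An average of returns need not satisfy gradient domination [4], which motivates stationarity as the goal. Jin et al. [5] analyze FRL through an averaged environment and obtain error floors that depend on the heterogeneity. We borrow that device. Wang et al. [6] remove the floor in the gradient norm for arbitrary heterogeneity, with an $O(1/T)$ optimization term that does not shrink as the environments become similar. For general nonconvex objectives, the optimal term under Hessian similarity is linear in the dissimilarity [7]. Our upper bound extends the connection between large steps and policy iteration [2], [3] to heterogeneous agents.

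**Lower Bounds.** Paczolay et al. [8] prove stationarity lower bounds for single-agent policy optimization with black-box feedback. Those bounds concern samples, whereas ours concerns rounds for the fixed tabular policy class. We use three established ideas: chains [9], alternating ownership of their links [10], and hidden random partitions [11]. The new step is to realize such a chain in one Markov decision process (MDP), with ownership determined by the discount factor.

**Unequal Discount Factors.** Sums of returns with different discount factors go back to Feinberg and Shwartz [12]. Our reward gadget is a loan between parties of unequal patience, an idea familiar from repeated games [13]. Bahmani et al. [14] show that policies with memory can be optimized in polynomial time for reasonably spaced discount factors, while global optimization over positional policies is NP-hard. Hardness of global optimization does not settle the complexity of stationary points. That problem belongs to CLS $=$ PPAD $\cap$ PLS [15]. Hardness for this class is known for imperfect-recall decision problems [16] and quadratic programs [17], and we reduce from the latter.

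## III. Federated Reinforcement Learning with Tabular Policies

Agent $k\in\{1,\dots,K\}$ has the MDP $(\mathcal S,\mathcal A,P_k,r_k,\gamma_k)$, with $S=|\mathcal S|$ states and a uniform initial distribution. A policy $\pi$ assigns a distribution over actions to each state. We use an infinite horizon. The instances in Section V have the same returns for every finite horizon $H\ge4$.

Put $M_k=\gamma_kP_k$. Let $M_k^\pi$ be the induced state-to-state matrix, and let $R_k^\pi=(I-M_k^\pi)^{-1}$. The values, action values and occupancy ratios are
$$V_k^\pi=R_k^\pi r_k^\pi,\qquad Q_k^\pi=r_k+M_kV_k^\pi,\qquad d_k^\pi=(R_k^\pi)^\top\mathbf 1\ge\mathbf 1 .$$
The objective is $J=\frac1K\sum_kJ_k$, where $J_k(\pi)=\frac1S\sum_sV_k^\pi(s)$. Its normalized gradient is
$$g^\pi(s,a)=S\,\frac{\partial J}{\partial\pi(a|s)}=\frac1K\sum_kd_k^\pi(s)Q_k^\pi(s,a).$$
We measure accuracy by the squared residual
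$$\mathcal E(\pi)=\frac1S\sum_se^\pi(s)^2,\qquad e^\pi(s)=\max_ag^\pi(s,a)-\langle\pi(s),g^\pi(s)\rangle. \tag{1}$$
It vanishes exactly at the first-order stationary (KKT) points of $J$. It replaces the squared gradient norm of [1], which under a softmax parameterization is small near every deterministic policy.

A **$\xi$-accurate evaluation** of $\pi$ by agent $k$ returns tables $\hat Q_k,\hat d_k$ whose entries are within $\xi$ of those of $Q_k^\pi,d_k^\pi$. The errors are otherwise arbitrary. The exact tables determine the policy gradient under any differentiable parameterization.

In each round of an **evaluation method**, agent $k$ adaptively evaluates up to $\tau_k$ policies in its own environment. The agents then exchange everything they know. Computation and randomization are unrestricted, and the output may be any policy.

### A. Algorithm Description

Algorithm 1 is FedHPG with $\tau_k=1$ and a Euclidean projection onto the action simplex at the server.

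> **Algorithm 1** Projected Federated Policy Gradient
>
> **Input:** stepsize $\eta$, initial policy $\pi_0$.
>
> **For** $t=0,1,\dots$:
> 1. Each agent evaluates $\pi_t$ and sends the table $\hat d_k(s)\hat Q_k(s,a)$.
> 2. The server averages these tables to obtain $\hat g_t$.
> 3. The server sets $\pi_{t+1}(s)=\mathrm{Proj}\big(\pi_t(s)+\eta\hat g_t(s)\big)$ for every $s$.

## IV. Convergence Analysis

For a matrix, let $\|\cdot\|_\star$ be the largest of its absolute row sums and absolute column sums.

**Assumption 1. (Bounded horizon and occupancy)** For all $k,\pi,s$, we have $\|r_k\|_\infty\le1$, $\gamma_k\le1-1/\kappa$ and $d_k^\pi(s)\le\kappa$.

The last two conditions always hold with $\kappa=S/(1-\max_k\gamma_k)$. We are mainly interested in $\kappa$ independent of $S$.

**Assumption 2. (Bounded heterogeneity)** For some $\delta>0$ and all $k,l,\pi$, we have $\|r_k-r_l\|_\infty\le\delta$ and $\|M_k^\pi-M_l^\pi\|_\star\le\delta$.

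Below, $C,C_1,C_2$ denote positive constants depending only on $\kappa$ and $|\mathcal A|$. The value of $C$ may change between occurrences.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\xi\le\min\{1,\delta^2\}$. Run Algorithm 1 with $\eta=1/(2\kappa C_1\delta^2)$, where $C_1$ is given by Lemma 2. Put $t_0=\lceil\kappa\log(1+\delta^{-2})\rceil$. Then $\max_\pi J(\pi)-J(\pi_t)\le C\delta^2$ for all $t\ge t_0$, and for every $T\ge1$,*
$$\frac1T\sum_{t=t_0}^{t_0+T-1}\mathcal E(\pi_t)\le C\left(\frac{\delta^4}{T}+\delta^2\xi\right). \tag{2}$$

**Remark 1.** The fourth power comes from two cancellations. First, $J$ is within $O(\delta^2)$ of the return of a single MDP, so only $O(\delta^2)$ of progress remains after the burn-in. Second, the error in an ascent step is a product of two disagreements, one in action values and one in occupancies. This permits a stepsize of order $\delta^{-2}$.

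## V. Lower Bound with Heterogeneous Discount Factors

From now on there are two agents with the same transitions and rewards. Their discount factors satisfy $0<\gamma_1<\gamma_2<1$, and we write $\Delta=\gamma_2-\gamma_1$.

**Theorem 2.** *Fix $\gamma_1,\gamma_2$, positive integers $T,\tau_1,\tau_2$, and $\xi>0$. There is a number of states $S$ such that, for every randomized $T$-round evaluation method, some two-action MDP with $S$ states and some $\xi$-accurate evaluations force the output $\hat\pi$ to satisfy*
$$\mathcal E(\hat\pi)\ge c\,\frac{(\gamma_1\gamma_2)^2\Delta^4}{T} \tag{3}$$
*with probability at least $0.9$. Here $c>0$ is universal. The instance satisfies Assumptions 1 and 2 with $\kappa=5/(1-\gamma_2)$ and $\delta=4\Delta$.*

**Remark 2.** The bound does not involve $\tau_1,\tau_2$ or $\xi$. For fixed $\xi$ and discount factors, $S=O(T\log(T(\tau_1+\tau_2)))$ states suffice. In the worst case, local iterations can therefore save only a constant factor and the burn-in of Theorem 1.

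**Remark 3.** The tolerance is unnecessary for methods that start from the uniform policy and update every state by the same rule, using only that state's parameters and table entries. Their iterates satisfy (3) with exact evaluations. This covers the exact-gradient versions of FedHPG and FedHPGVR with softmax or projected tabular parameters.

**Remark 4.** Theorem 2 counts rounds, not trajectories. It does not cover agents that reconstruct the model from raw transitions. Section VI treats the case of a known model.

**Corollary 1.** *Consider two agents and two actions, with fixed $\kappa\ge20$, $0<\delta\le1$ and $0<\epsilon\le1/2$. Let $T^*\ge1$ be the least number of rounds in which an evaluation method guarantees $\mathbb E\,\mathcal E(\hat\pi)\le\epsilon$ under Assumptions 1 and 2. The method may choose any $\xi>0$ and $\tau_1,\tau_2$ that do not depend on $S$. Then*
$$\Omega\!\left(\frac{\delta^4}{\epsilon}\right)\le T^*\le O\!\left(\frac{\delta^4}{\epsilon}+\log\frac1\epsilon\right).$$

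## VI. Extension to Known Models

**Theorem 3.** *Fix rational numbers $0<\gamma_1<\gamma_2<1$. Given an MDP with rational transitions and rewards in $[-1,1]$, and $\epsilon>0$ in binary, finding a policy with $\mathcal E(\pi)\le\epsilon$ is CLS-complete. Hardness holds with two actions.*

**Remark 5.** Unless CLS is solvable in polynomial time, no algorithm runs in time polynomial in the model size and $\log(1/\epsilon)$. If $\gamma_1=\gamma_2$, linear programming finds a policy with $\mathcal E=0$ in polynomial time.

## VII. Conclusion and Future Work

Under Assumptions 1 and 2, the $1/T$ rate of tabular federated policy gradient improves to $\delta^4/T$ after a logarithmic burn-in, and evaluation methods cannot improve it further. A difference in discount factors is enough to cause both this barrier and CLS-hardness. We have not determined the optimal dependence on $\kappa$, whether local iterations can remove the burn-in, or the number of trajectories needed at the optimal number of rounds.

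## Appendix A: Proof of Theorem 1

A bar denotes the mean over agents, and $\operatorname{avg}$ denotes the mean over states. The norm $\|\cdot\|_\star$ is submultiplicative and invariant under transposition. It dominates the operator norms on $\ell_\infty$ and $\ell_2$. For policies $\pi,\pi'$, write $u=\pi'-\pi$ and $U(s)=\|u(s)\|_1$.

**Lemma 1.** *Under Assumption 1, $\|Q_k^\pi\|_\infty\le\kappa$, and there are matrices $\Xi_k$ such that*
$$\|Q_k^{\pi'}-Q_k^\pi\|_\infty\le\kappa^2\|U\|_\infty,\qquad d_k^{\pi'}-d_k^\pi=\Xi_kU,\qquad\|\Xi_k\|_\star\le\kappa^3 .$$
*If Assumption 2 also holds, then $d_k^\pi-d_l^\pi$, $V_k^\pi-V_l^\pi$ and $Q_k^\pi-Q_l^\pi$ have sup norm at most $C\delta$, and $\|\Xi_k-\Xi_l\|_\star\le C\delta$.*

*Proof.* Assumption 1 bounds the action values and gives $\|R_k^\pi\|_\star\le\kappa$. Since $0\le M_k^\pi\le R_k^\pi$ entrywise, also $\|M_k^\pi\|_\star\le\kappa$. Subtracting the Bellman equations gives
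$$V_k^{\pi'}-V_k^\pi=R_k^{\pi'}\big(\langle u(s),Q_k^\pi(s)\rangle\big)_{s}, \tag{4}$$
which bounds the change in $Q_k$.

Normalize the positive and negative parts of $u$ to obtain policies $\sigma,\sigma'$ with $u(s)=\frac12U(s)(\sigma(s)-\sigma'(s))$. The resolvent identity gives
$$d_k^{\pi'}-d_k^\pi=(R_k^{\pi'})^\top(M_k^{\pi'}-M_k^\pi)^\top d_k^\pi .$$
We can therefore take
$$\Xi_k=\tfrac12(R_k^{\pi'})^\top(M_k^\sigma-M_k^{\sigma'})^\top\operatorname{diag}(d_k^\pi).$$

Finally, $R_k^\pi-R_l^\pi=R_k^\pi(M_k^\pi-M_l^\pi)R_l^\pi$ has norm at most $\kappa^2\delta$. Every factor in the formulas for $d_k,V_k,Q_k,\Xi_k$ is thus bounded by $C$ and changes by at most $C\delta$ between agents. ∎

**Lemma 2.** *With $\rho=\bar d^{\pi'}/\bar d^\pi\in[1/\kappa,\kappa]$,*
$$J(\pi')-J(\pi)\ge\operatorname{avg}\big[\rho\langle u,g^\pi\rangle-C_1\delta^2\|u\|_2^2\big].$$

*Proof.* Put $z_k=d_k^{\pi'}-\rho d_k^\pi$, so that $\sum_kz_k=0$. By (4),
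$$J(\pi')-J(\pi)=\operatorname{avg}\big[\rho\langle u,g^\pi\rangle\big]+\frac1K\sum_k\operatorname{avg}\big[z_k\langle u,Q_k^\pi-Q_1^\pi\rangle\big].$$
We have
$$z_k=(\Xi_k-\bar\Xi)U-(\rho-1)(d_k^\pi-\bar d^\pi),$$
and $|\rho-1|\le|\bar\Xi U|$ entrywise because $\bar d^\pi\ge1$. Lemma 1 gives $\|z_k\|_2\le C\delta\|U\|_2$ and $|\langle u,Q_k^\pi-Q_1^\pi\rangle|\le C\delta U$. The claim follows from Cauchy–Schwarz and $U(s)^2\le|\mathcal A|\,\|u(s)\|_2^2$. ∎

Let the subscript $0$ refer to the averaged model, with $M_0=\bar M$ and $r_0=\bar r$.

**Lemma 3.** *For every $\pi$, we have $\|g^\pi/\bar d^\pi-Q_0^\pi\|_\infty\le C\delta^2$ and $|J(\pi)-J_0(\pi)|\le C\delta^2$.*

*Proof.* Omit the superscript $\pi$. Averaging the Bellman equations gives
$$\bar Q=r_0+M_0\bar V+\frac1K\sum_k(M_k-M_0)(V_k-\bar V).$$
The last term has sup norm at most $C\delta^2$. Thus $\bar Q$ is the action value of $\pi$ in the averaged model with rewards perturbed by at most $C\delta^2$. This gives $\|\bar Q-Q_0\|_\infty\le C\delta^2$ and the second claim. The first follows from
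$$g=\bar d\,\bar Q+\frac1K\sum_k(d_k-\bar d)(Q_k-\bar Q).\qquad∎$$

*Proof of Theorem 1.* Fix $t$, and put $u=\pi_{t+1}-\pi_t$, $e=e^{\pi_t}$ and $p(s)=\langle u(s),\hat g_t(s)\rangle$. The gradient error satisfies $\|\hat g_t-g^{\pi_t}\|_\infty\le\xi':=3\kappa\xi$.

The projection maximizes $\langle v-\pi_t(s),\hat g_t(s)\rangle-\|v-\pi_t(s)\|_2^2/(2\eta)$ over the simplex. Its optimality condition gives the first inequality below. Comparison with a move of fraction $z\in[0,1]$ toward the best action gives the second:
$$p\ge\|u\|_2^2/\eta,\qquad p\ge ze-z^2/\eta-2\xi'. \tag{5}$$

*Burn-in.* Taking $z=1$ shows that $\pi_{t+1}$ is greedy for $g^{\pi_t}$ up to $1/\eta+4\xi'$. By Lemma 3, it is greedy for $Q_0^{\pi_t}$ up to some $\beta\le C\delta^2$.

We now use the standard argument for approximate policy iteration. Let $\mathcal T$ be the Bellman optimality operator of the averaged model, let $\mathcal T'$ be its Bellman operator for $\pi_{t+1}$, and let $V=V_0^{\pi_t}$. Then $\mathcal T'V\ge\mathcal TV-\beta\ge V-\beta$. Hence
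$$V_0^{\pi_{t+1}}=\mathcal T'V+\sum_{j\ge1}(M_0^{\pi_{t+1}})^j(\mathcal T'V-V)\ge\mathcal TV-\kappa\beta .$$
Since $\mathcal T$ is a $(1-1/\kappa)$-contraction, for $t\ge t_0$ we obtain
$$\|V_0^*-V_0^{\pi_t}\|_\infty\le2\kappa(1-1/\kappa)^t+\kappa^2\beta\le C\delta^2 .$$
Also $\max_aQ_0^{\pi_t}(s,a)\le V_0^*(s)$. Lemma 3 therefore gives $\max J-J(\pi_t)\le C\delta^2$ and $\|e\|_\infty\le C_2/\eta$, where we may take $C_2\ge2$.

*Ascent.* For $t\ge t_0$, take $z=\eta e(s)/C_2$ in (5). This gives $p\ge\eta e^2/(2C_2)-2\xi'$. Lemma 2, the first inequality in (5) and the choice of $\eta$ give
$$J(\pi_{t+1})-J(\pi_t)\ge\frac{\operatorname{avg}p}{2\kappa}-2\kappa\xi'.$$
It follows that $\mathcal E(\pi_t)\le C\delta^2\big(J(\pi_{t+1})-J(\pi_t)\big)+C'\delta^2\xi$, with $C,C'$ independent of $t$. Summing over $t$ and using $\max J-J(\pi_{t_0})\le C\delta^2$ proves (2). ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

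With two actions, write $x_i=\pi(1|i)$ and $G_i=g^\pi(i,1)-g^\pi(i,0)$. Then
$$e^\pi(i)=\max\{(1-x_i)G_i,\,-x_iG_i\}. \tag{6}$$
Let $\kappa=5/(1-\gamma_2)$, and set
$$m=3200(8T+1),\qquad q=T(\tau_1+\tau_2)+1,$$
$$\omega=\min\Big\{\frac1{800},\frac{\xi}{2\kappa^3}\Big\},\qquad \ell=\Big\lceil\frac{\log(20mq)}{2\omega^2}\Big\rceil .$$

### 1) Transitions

There are five publicly known sets of $m\ell/2$ states each: sources $X$, targets $Y$, relays $N$, repayment states $Z$ and absorbing states $O$. The sources are publicly split into halves $X^1,X^2$. We call $X^1,X^2,Y$ the *classes*.

Partition the classes independently and uniformly at random into blocks $\mathcal B_j$ of size $\ell$, indexed by $j\in\mathbb Z_m$. The blocks with $j\equiv0\pmod4$ partition $X^1$, those with $j\equiv2\pmod4$ partition $X^2$, and those with odd $j$ partition $Y$. We say that agent $k$ *owns* the blocks in $X^k$. This partition is the only unknown part of the instance. The relays are publicly partitioned into sets $N_j$ of size $\ell$, one for each odd $j$.

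Let $\mathrm{Un}$ denote the uniform distribution. Consider a source in a block $\mathcal B_j$ owned by agent $k$, and put $\gamma_*=\gamma_{3-k}$. Its transitions are
$$\text{action 1:}\quad\tfrac{\gamma_*}{2}\big[\gamma_*\mathrm{Un}(\mathcal B_{j-1}\cup\mathcal B_{j+1})+\mathrm{Un}(N)\big],$$
$$\text{action 0:}\quad\tfrac{\gamma_*}{2}\big[\gamma_*\mathrm{Un}(Y)+\mathrm{Un}(N_{j-1}\cup N_{j+1})\big].$$
The remaining probability goes to $\mathrm{Un}(O)$.

A target moves to $\mathrm{Un}(Z)$ under action 1 and to $\mathrm{Un}(O)$ under action 0. At all other states the two actions coincide. A relay in $N_j$ moves to $\mathrm{Un}(\mathcal B_j)$, a repayment state moves to $\mathrm{Un}(O)$, and an absorbing state stays in place.

Every transition matrix has column sums at most $4$, so Assumption 2 holds with $\delta=4\Delta$. The occupancy ratios on $X,N,Y,Z$ are at most $1,2,4,5$, respectively. On $O$ they are all equal, and hence at most $5/(1-\gamma_2)$. The rewards below lie in $[-1,1]$, so Assumption 1 holds as well.

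### 2) Rewards and gradient

For discount factor $\gamma$, switching a source in $\mathcal B_j$ from action 0 to action 1 changes its discounted arrival measure on $Y$ by
$$\frac{\gamma\gamma_*}{2}(\gamma_*-\gamma)\big[\mathrm{Un}(\mathcal B_{j-1}\cup\mathcal B_{j+1})-\mathrm{Un}(Y)\big]. \tag{7}$$
This is exactly zero for the agent that does not own the block.

Let $\mu_j$ be the mean of $x$ on $\mathcal B_j$, and let $a_j$ be its mean on the class containing $\mathcal B_j$. Put $\chi=\gamma_1\gamma_2\Delta/4$. An odd index $j$ has exactly one neighbor $j_k$ owned by agent $k$. Summing (7) over the sources gives, for a target $i\in\mathcal B_j$,
$$d_1^\pi(i)=D_1+\chi(\mu_{j_1}-a_{j_1}),\qquad d_2^\pi(i)=D_2-\chi(\mu_{j_2}-a_{j_2}). \tag{8}$$
Here $D_k$ is the occupancy ratio when every source plays action 0. By symmetry it is the same for all targets and all partitions. It lies in $[1,3]$, because only trajectories starting in $X\cup N\cup Y$ visit $Y$, and they do so at most once.

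Define
$$w_1=\frac{D_2-\chi/20}{D_1+D_2},\qquad w_2=1-w_1,\qquad\alpha=\frac{\chi\Delta}{2}=\frac{\gamma_1\gamma_2\Delta^2}{8}.$$
Then $w_1,w_2\in[1/5,4/5]$ and $w_1D_1-w_2D_2=-\chi/20$. The nonzero rewards are:

- $\gamma_1+\Delta w_1$ for action 1 at a target;
- $-1$ at a repayment state;
- $\alpha$ for action 1 at a source in $\mathcal B_0$;
- $-\alpha/20$ for action 1 at any other source.

Action 1 at a target is thus a loan, worth $\Delta w_1$ to agent 1 and $-\Delta w_2$ to agent 2. By (7) and (8), every source or target $i\in\mathcal B_j$ has $G_i=\alpha h_j$, where
$$h_j=\sum_{j'=j\pm1}w_{jj'}(\mu_{j'}-a_{j'})+\begin{cases}1,&j=0,\\-1/20,&j\ne0.\end{cases} \tag{9}$$
Here $w_{jj'}=w_k$, where $k$ owns the even one of $j,j'$.

### 3) Information gained in one round

Put $L_{t,1}=4t-2$ and $L_{t,2}=4t$. For agent $k$ in round $t$, call the blocks with $|j|\le L_{t,k}$ *exposed* and the others *hidden*. The two outermost exposed blocks are source blocks owned by the other agent.

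Given a query $x$, form $\tilde x$ by replacing its entries on the hidden part of each class with their mean. Define the *simulated answer* to be the exact tables at $\tilde x$. This answer is determined by $x$ and the exposed blocks, for the following reasons.

- All block means of $\tilde x$ are determined by these data. They determine the table entries at exposed states and at the public states in $N\cup Z\cup O$.
- A hidden source has occupancy ratio $1$, and both neighboring blocks are hidden. Its action values therefore depend only on its class.
- A hidden target has fixed action values. By (8), its occupancy ratio involves only the neighbor owned by agent $k$. That neighbor is hidden, so all hidden targets have the same entries.

Run the method with simulated answers. By induction, each query of agent $k$ in round $t$ is a function of the random seed and the blocks currently exposed to that agent. Indeed, these include all blocks exposed to either agent in earlier rounds. Treat the output as one more query, with the blocks $|j|\le4T$ exposed.

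Conditionally on the seed and the exposed blocks, each hidden block is a uniform $\ell$-subset of the hidden part of its class. Hoeffding's inequality for sampling without replacement [18] says that its mean differs from the mean of that part by more than $\omega$ with probability at most $2e^{-2\ell\omega^2}$. There are at most $q$ queries and $m$ blocks. With probability at least $0.9$, no such deviation occurs.

The exact tables depend on a policy only through its block means. On this event, we can thus apply Lemma 1 to the block-averaged versions of $x$ and $\tilde x$. Every simulated answer has error at most $2\kappa^3\omega\le\xi$.

Let the actual evaluation return the simulated answer whenever it is $\xi$-accurate, and the exact answer otherwise. These evaluations are always valid. On the event above, the actual and simulated runs coincide.

### 4) The residual of the output

At the end, at most $8T+1$ blocks are exposed, which is at most a $1/800$ fraction of any class. On the same event, every hidden block of the output therefore satisfies $|\mu_j-a_j|\le1/400$. There are two cases.

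*Some class mean is at least $1/40$.* Choose a hidden block $\mathcal B_j$ in that class whose neighbors are also hidden. Then $\mu_j\ge1/50$, and (9) gives $h_j\le2/400-1/20\le-1/25$. By (6), the mean residual on this block is at least $\alpha/1250$.

*All class means are below $1/40$.* Hidden blocks have $\mu_j<3/4$. Let $j\ge0$ be the first index with $\mu_j<3/4$. If $j\ge1$, then $\mu_{j-1}\ge3/4$, so
$$h_j\ge\frac15\cdot\frac34-\frac2{40}-\frac1{20}=\frac1{20}.$$
If $j=0$, then $h_j\ge1-2/40$. In both situations the mean residual on $\mathcal B_j$ is at least $\alpha/80$.

A block contains a $2/(5m)$ fraction of the states. Jensen's inequality gives
$$\mathcal E(\hat\pi)\ge\frac{2}{5m}\left(\frac{\alpha}{1250}\right)^2,$$
which implies (3). Averaging over partitions yields a fixed partition for which this holds with probability at least $0.9$ over the seed. ∎

For the methods in Remark 3, the same induction shows that every query and the output are constant on the hidden part of each class. Hence $\tilde x=x$, the simulated answers are exact, and part 4 applies with certainty.

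*Proof of Corollary 1.* For the lower bound, apply Theorem 2 with $\gamma_1=1/2$ and $\gamma_2=1/2+\delta/4$. For the upper bound, apply Theorem 1 with $\max\{\delta,\epsilon^{1/4}\}$ in place of $\delta$ and with $\xi$ a small multiple of $\epsilon$. Output a uniformly random iterate after the burn-in. ∎

## Appendix C: Proof of Theorem 3

### 1) Hardness

Fearnley et al. [17] prove that computing a KKT point of a rational quadratic polynomial on $[0,1]^n$ is CLS-complete. After scaling and a change of sign, we may consider maximizing
$$f(x)=\tfrac12x^\top Wx+b^\top x,$$
where $W$ is symmetric, $\|W\|_\star\le1$ and $\|b\|_\infty\le1$.

Write $W=W^1-W^0$ as the difference of its entrywise positive and negative parts, and let $|W|=W^1+W^0$. Put
$$\gamma_0=\frac{\gamma_1+\gamma_2}{2},\qquad v=\gamma_0b-\tfrac14|W|\mathbf 1-\tfrac{\gamma_0}{2}W^0\mathbf 1,$$
so that $\|v\|_\infty\le2$. A parameter $\lambda\le1/4$ is chosen below.

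For each $i\le n$, create a decision state $i$, transit states $(i,0)$ and $(i,1)$, and an absorbing state with zero reward. Thus $S=4n$.

- At state $i$, action $a\in\{0,1\}$ earns $a(-\gamma_0+\Delta^2\lambda v_i)$ and leads to $(i,a)$.
- At state $(i,a)$, either action earns $a$. The next state is the decision state $j$ with probability $\lambda W^a_{ij}$, and is otherwise the $i$-th absorbing state.

All rewards lie in $[-1,1]$. Put $A_x=W^0+\operatorname{diag}(x)W$, so that $0\le A_x\le|W|$ entrywise. On the decision states, the occupancy ratios satisfy
$$d_k^\top=\mathbf 1^\top+\gamma_k\lambda\mathbf 1^\top|W|+\gamma_k^2\lambda\,d_k^\top A_x .$$
Therefore
$$d_k^\top=\mathbf 1^\top+\sum_{j\ge1}\lambda^j\,\mathbf 1^\top\big(\gamma_k^{2j-1}|W|+\gamma_k^{2j}A_x\big)A_x^{j-1}. \tag{10}$$
Adding the rewards gives $SJ_k=n+\sum_id_k(i)x_i(\gamma_k-\gamma_0+\Delta^2\lambda v_i)$, and hence
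$$SJ=n+\frac\Delta4(d_2-d_1)^\top x+\frac{\Delta^2\lambda}{2}(d_1+d_2)^\top\operatorname{diag}(v)\,x. \tag{11}$$

Substitute (10) into (11). By the choice of $v$, the terms of first order in $\lambda$ sum to $\alpha'f(x)$, where $\alpha'=\gamma_0\Delta^2\lambda$.

To bound the other terms, consider a product $\mathbf 1^\top F_1\cdots F_j\operatorname{diag}(y)x$, where each $F$ is $A_x$ or $|W|$. Its derivative in $x_i$ has at most $j+1$ terms. Each is at most $\|y\|_\infty$ in absolute value, by the row and column sum bounds. Also $\gamma_2^p-\gamma_1^p\le2p\gamma_0\Delta$ for $p\ge2$. It follows that
$$|G_i-\alpha'\partial_if(x)|\le\gamma_0\Delta^2\Big[2\sum_{j\ge2}j(j+1)\lambda^j+4\sum_{j\ge1}(j+1)\lambda^{j+1}\Big]\le40\lambda\alpha'. \tag{12}$$

For a rational $\nu\in(0,1)$, set $\lambda=\nu^2/41$ and $\epsilon=(\lambda\alpha')^2/S$. If $\mathcal E(\pi)\le\epsilon$, then every residual is at most $\lambda\alpha'$. By (6) and (12), both $(1-x_i)\partial_if(x)$ and $-x_i\partial_if(x)$ are at most $\nu^2$. Thus, for every $i$,
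$$\min\{1-x_i,\ \partial_if(x)\}\le\nu,\qquad\min\{x_i,\ -\partial_if(x)\}\le\nu .$$

A standard rounding step finishes the reduction. From each of these $2n$ pairs of affine functions, select one whose value at $x$ is at most $\nu$. Solve the linear program that minimizes $z\ge0$ subject to $y\in[0,1]^n$ and all selected functions being at most $z$ at $y$. Its optimum is at most $\nu$.

By Cramer's rule, a positive optimum is at least $2^{-L}$, where $L$ is polynomial in the size of $(W,b)$ and independent of the selection. Take $\nu=2^{-L-1}$. The optimum is then zero, and an optimal $y$ is an exact KKT point of $f$. All numbers in the reduction have polynomial length.

### 2) Membership

By [15], it suffices to prove membership in both PLS and PPAD. The quantities $J$ and $g$ can be computed exactly in polynomial time. With $\kappa=S/(1-\gamma_2)$, Lemma 1 gives
$$\|g^\pi\|_\infty\le\kappa^2,\qquad\|g^{\pi'}-g^\pi\|_\infty\le2\kappa^4\|U\|_\infty .$$

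For PLS, maximize $J$ over policies whose entries are multiples of $1/D$, for an integer $D$. A local move transfers mass $1/D$ between two actions at one state. At a local maximum, $g(s,a')-g(s,a)\le8\kappa^4/D$ whenever $\pi(a|s)>0$. Hence $\mathcal E\le\epsilon$ if $D\ge8\kappa^4/\sqrt\epsilon$.

For PPAD, we use the following result of Etessami and Yannakakis [19]. For a polynomial-time computable self-map of a rational polytope with an at most exponential Lipschitz constant, finding a point displaced by at most a given $z>0$ is in PPAD. Apply this to $\pi\mapsto\mathrm{Proj}(\pi+g^\pi)$. If the displacement is at most $z$ in sup norm, the optimality condition of the projection gives $e^\pi(s)\le(2+|\mathcal A|\kappa^2)z$. A value of $z$ with polynomial length therefore ensures $\mathcal E\le\epsilon$. ∎

## References

[1] Y. Zhu and X. Gong, "Distributed policy gradient with heterogeneous computations for federated reinforcement learning," in *CISS*, 2023.

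[2] J. Bhandari and D. Russo, "On the linear convergence of policy gradient methods for finite MDPs," in *AISTATS*, 2021.

[3] L. Xiao, "On the convergence rates of policy gradient methods," *Journal of Machine Learning Research*, vol. 23, 2022.

[4] S. Zeng, M. A. Anwar, T. T. Doan, A. Raychowdhury, and J. Romberg, "A decentralized policy gradient approach to multi-task reinforcement learning," in *UAI*, 2021.

[5] H. Jin, Y. Peng, W. Yang, S. Wang, and Z. Zhang, "Federated reinforcement learning with environment heterogeneity," in *AISTATS*, 2022.

[6] H. Wang, S. He, Z. Zhang, F. Miao, and J. Anderson, "Momentum for the win: Collaborative federated reinforcement learning across heterogeneous environments," in *ICML*, 2024.

[7] K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro, "Towards optimal communication complexity in distributed non-convex optimization," in *NeurIPS*, 2022.

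[8] G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, and M. Restelli, "Sample complexity of variance-reduced policy gradient: Weaker assumptions and lower bounds," arXiv:2610.03165, 2026.

[9] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, vol. 184, 2020.

[10] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *NeurIPS*, 2015.

[11] E. Balkanski and Y. Singer, "The adaptive complexity of maximizing a submodular function," in *STOC*, 2018.

[12] E. A. Feinberg and A. Shwartz, "Markov decision models with weighted discounted criteria," *Mathematics of Operations Research*, vol. 19, 1994.

[13] E. Lehrer and A. Pauzner, "Repeated games with differential time preferences," *Econometrica*, vol. 67, 1999.

[14] S. Bahmani, S. Paul, S. Schewe, S. Tasdighi Kalat, and A. Trivedi, "Social welfare under heterogeneous time preferences," arXiv:2605.12251, 2026.

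[15] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani, "The complexity of gradient descent: CLS = PPAD ∩ PLS," in *STOC*, 2021.

[16] E. Tewolde, C. Oesterheld, V. Conitzer, and P. W. Goldberg, "The computational complexity of single-player imperfect-recall games," in *IJCAI*, 2023.

[17] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani, "The complexity of computing KKT solutions of quadratic programs," in *STOC*, 2024.

[18] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, 1963.

[19] K. Etessami and M. Yannakakis, "On the complexity of Nash equilibria and other fixed points," *SIAM Journal on Computing*, vol. 39, 2010.
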